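# Exact Inference in Collective Graphical Models: Sharp Thresholds and Running Times

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact inference in tree-structured collective graphical models with $N$ variables, $L$ states and population size $M$. Sheldon et al. (2013) proved NP-hardness for a four-node star with unbounded $L$, and gave an $O(NM^{L^2-1})$ algorithm. We determine where the hardness of MAP inference begins. It is NP-hard for $N=3$ and for $L=3$, and it is polynomial in the input size, with $M$ in binary, for $N=2$ and for $L=2$. On chains we solve it in $(NL)^{O(L)}$ times a polynomial in the input size, and show that the exponent must be linear in $L$ under the Exponential Time Hypothesis (ETH). For marginal inference we reduce the exponent of $M$ from $L^2-1$ to $L$, and show that it cannot go below $L-5$ under the Strong ETH (SETH).

## 1. Introduction

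The collective graphical model (CGM) of Sheldon & Dietterich (2011) describes independent individuals who are seen only through counts. In the standard example each of $M$ birds follows a Markov chain over $L$ sites for $N$ time steps, and surveys report roughly how many birds occupy each site. The task is to recover how many flew along each route.

Sheldon, Sun, Kumar & Dietterich (2013) showed that, unless P=NP, no inference algorithm is polynomial in both $M$ and $L$. Their proof uses a star with three observed leaves, so it does not cover chains. It also uses an unbounded number of states. For fixed $L$ their algorithm is polynomial in $M$, but $M$ occupies only $\log M$ bits of the input.

Our first contribution is to sharpen this theorem to the exact threshold in each parameter. MAP inference is NP-hard on a chain of three nodes, even to approximate within a factor exponential in $M$. It is also NP-hard on trees with three states. Both results hold for exact and for Poisson observations, and in both cases replacing three by two gives a polynomial-time problem.

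Our second contribution is to determine the exponent of $M$ for fixed $L$, assuming SETH. On trees it lies between $L-5$ and $L$ for marginal inference, and between $L-5$ and $2L-2$ for MAP inference.

Our third contribution is a MAP algorithm for chains and two-state trees whose dependence on $M$ is polylogarithmic. We prove that every MAP solution lies within $O(N^2L^2\log^2(NL))$ of the optimum of a convex relaxation, whatever the population, potentials and observations. Only this neighborhood needs to be searched.

## 2. Related Work

Sheldon et al. (2008) studied the reconstruction of individual trajectories, which has a different objective from MAP inference over counts. The convex relaxation of Sheldon et al. (2013) was developed further by Sun et al. (2015), Vilnis et al. (2015) and Singh et al. (2020), and Liu et al. (2014) gave a Gaussian approximation. These methods do not find the integer optimum. Chen & Liu (2026) recently obtained approximation schemes for sums over tables and flows with log-concave weights, whereas we consider maxima and exact sums.

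The closest later work is by Akagi and coauthors. Akagi et al. (2020) optimize a table with known margins by convex-cost flow, which is essentially the case $N=2$. Akagi et al. (2021) write MAP inference on a chain as a flow problem with some concave costs and give a local improvement method. To our knowledge, neither hardness on chains nor an exact algorithm polynomial in $\log M$ and $N$ was known.

Proximity between integer and continuous optima is classical for separable convex minimization (Hochbaum & Shanthikumar, 1990), as are weight-independent bounds on scaled projections (Stewart, 1989). We follow that strategy, but those results do not apply, because the node terms of a CGM have curvature of the wrong sign. Two of our reductions borrow known patterns: Subset Sum by repeated doubling (Ganian & Ordyniak, 2018) and all-or-nothing flow with small capacities (Bodlaender & Szilágyi, 2024). Our marginal algorithm uses generating polynomials, as in Barvinok (1996), and a factorization into two-coordinate operations, as in linear optics (Reck et al., 1994).

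## 3. Problem Statement

**Counts and Weights.** Let $G$ be a tree with $N\ge2$ nodes and degrees $\nu(i)$. We draw $M$ individuals independently from $p(\mathbf x)\propto\prod_{ij}\phi_{ij}(x_i,x_j)$ on $[L]^N$, where $L\ge2$. Potentials are nonnegative rationals. Zeros are allowed, as in the reduction of Sheldon et al. (2013).

The vector $n$ lists all *node entries* $n_i(x)$ and all *cells* $n_{ij}(x,x')$, and $k$ indexes both kinds of coordinate. A real vector is *consistent* if each edge table has the adjacent node tables as its margins and every table sums to $M$. A *direction* satisfies the same equations with $0$ in place of $M$. We write $\|\cdot\|$ for the maximum norm.

Each node is unobserved, observed exactly, or observed through independent $y_i(x)\sim\mathrm{Pois}(\alpha n_i(x))$. By the formula of Sundberg (1975), the posterior on consistent nonnegative integer vectors is proportional to
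$$W(n)=\prod_k \frac{e^{h_k(n_k)}}{(n_k!)^{w_k}}. \tag{1}$$
For a cell, $w_k=1$ and $h_k(t)=t\log\phi_k$. For an entry of node $i$, $w_k=1-\nu(i)$ and $h_k$ is the log-likelihood.

We extend $h_k$ to the reals by linear interpolation between the nonnegative integers where it is finite, and by $-\infty$ elsewhere. Each $h_k$ is then concave.

**Inference Problems.** MAP inference maximizes $W$. Marginal inference computes $p(y)$ and, when this is positive, $E[n\mid y]$. The input size $I$ is measured in bits, with $M$ and $y$ in binary.

Poisson weights contain powers with binary exponents. In that model, solving MAP means reaching $(1-2^{-b})\max W$ at an extra cost polynomial in $b$, and our MAP lower bounds hold in this sense. Exact observations need no tolerance.

**Entropy.** Put $H(z)=-\sum_k w_k(z_k\log z_k-z_k)$. For one node or edge table $\mathcal T$, put $H_{\mathcal T}(z)=-\sum_{k\in\mathcal T}(z_k\log z_k-z_k)$.

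Orient the edges other than $\mathcal T$ away from $\mathcal T$. On nonnegative consistent vectors, $H-H_{\mathcal T}$ is the sum over these edges of
$$-\sum_{x,x'}z_{ij}(x,x')\log\frac{z_{ij}(x,x')}{z_i(x)},$$
so **$H-H_{\mathcal T}$ is concave**. Let $D(a,b)=a\log(a/b)-a+b$, and recall that $D(a,b)\ge(\sqrt a-\sqrt b)^2$. The first- and second-order conditions for concavity give
$$\sum_k w_kD(u_k,z_k)\ge\sum_{k\in\mathcal T}D(u_k,z_k), \tag{2}$$
$$Q_z(s):=\sum_k \frac{w_ks_k^2}{z_k}\ge\sum_{k\in\mathcal T}\frac{s_k^2}{z_k}. \tag{3}$$
Here $u$ and $z$ are nonnegative and consistent, $s$ is a direction, and all vectors and sums are restricted to the support of $z$.

## 4. Computational Complexity

We begin with upper bounds. Let $S=\binom{M+L-1}{L-1}$ be the number of possible tables at a node.

**Theorem 1.** *On a tree, marginal inference takes $O(NL^3MS)$ arithmetic operations and likelihood evaluations, which is $O(NM^L)$ for fixed $L$. MAP inference reduces to $NS^2$ convex-cost flow problems on $L\times L$ tables.*

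*Proof.* For MAP, optimize each edge table for each pair of margins, and then run max-product over the node tables. Since $\log t!$ is convex, each edge problem is a convex-cost flow, solvable in $\mathrm{poly}(L,\log M)$ operations (Ahuja et al., 1993).

For marginals, associate with any $L\times L$ matrix $P$ an operator on functions of node tables:
$$(\Pi_Pg)(b)=\sum_a g(a)\,[t^a]\prod_x (Pt)_x^{b_x},$$
where $[t^a]$ extracts a coefficient. Substitution shows that $\Pi_{PP'}=\Pi_P\Pi_{P'}$. Gaussian elimination factors $P$ into $O(L^2)$ swaps, elementary shears and single-coordinate scalings, possibly by zero. The operator of each factor has at most $M+1$ nonzero entries per row, given by the binomial theorem. So $\Pi_P$ can be applied in $O(L^2MS)$ operations.

For an edge $ij$, let $P(x,x')=\Pr(X_j=x'\mid X_i=x)$, with arbitrary stochastic rows at states of probability zero. Let $g_j(a)$ be the probability of the observations on the side of $j$ given $n_j=a$, and define $g_i$ symmetrically. The message from $j$ to $i$ is $\Pi_Pg_j$. The function $g_j$ is the likelihood at $j$ times the messages from its other neighbors. Two passes therefore give all messages and $p(y)$. Singling out one individual gives
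$$p(y)\,E[n_{ij}(x,x')\mid y]=\sum_b\Pr(n_i=b)\,g_i(b)\,b_xP(x,x')\,\bigl(\Pi_P\,g_j(\cdot+e_{x'})\bigr)(b-e_x).$$
This needs $L$ more applications of $\Pi_P$ per edge, with population $M-1$. □

The next theorem is our main result.

**Theorem 2.** *MAP inference on trees takes time $\mathrm{poly}(I)$ if $N=2$ or $L=2$. With either exact or Poisson observations, it is NP-hard in each of these cases:*

*(a) $N=3$ and $M\le L$, even to approximate within a factor $\zeta^M$, for an absolute constant $\zeta>1$;*

*(b) $L=3$.*

The algorithms are in Section 5. In every reduction below, a yes-instance has $p(y)>0$, and the answer can be checked from a near-optimal table. The following lemma thus lets us work with exact observations only.

**Lemma 1.** *Suppose exact observations have positive probability. Let $\pi$ be a lower bound on the positive values of $p(\mathbf x)$, and take an integer $Y\ge M^2(1+\log(1/\pi))$. Replace each observed table $b$ by the Poisson observation $Yb$. Then every solution within a factor $e^M$ of optimal obeys the exact observations, and the relative weights of the solutions that obey them are unchanged.*

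*Proof.* The likelihood of $n_i\ne b$, relative to that of $b$, is $\exp(-Y\sum_xD(b_x,n_i(x)))$. By Pinsker's inequality this is at most $e^{-2Y/M}$. A vector obeying the exact observations with positive prior probability has prior probability at least $\pi^M$. It therefore beats every violating vector by a factor of at least $e^{2M}$. On vectors that obey the observations, the likelihood is constant. □

We may take $Y$ polynomial in $M$ and $I$.

*Proof of Theorem 2(a).* Petrank (1994) proved that, for some $\gamma>0$, it is NP-hard to distinguish instances of three-dimensional matching that have a perfect matching from those in which every family of disjoint triples misses at least a fraction $\gamma$ of the elements.

Let $M$ be the number of elements. In the chain $X_1-X_2-X_3$, the states of $X_2$ are the triples, and those of $X_1$ and $X_3$ are the elements. Both potentials are the indicator of membership. Observe every element exactly once at each end.

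All cells are then $0$ or $1$, so $W(n)=\prod_e n_2(e)!$, with $n_2(e)\le3$ for each triple $e$. The triples with count $3$ are disjoint. Suppose they miss $u$ elements. We have $m!=6^{m/3}$ for $m\in\{0,3\}$ and $m!\le0.8^m6^{m/3}$ for $m\in\{1,2\}$. Hence $W(n)\le0.8^u6^{M/3}$.

A perfect matching attains $6^{M/3}$. In a yes-instance, any $n$ with $W(n)>0.8^{\gamma M}\max W$ therefore exhibits disjoint triples that miss fewer than $\gamma M$ elements. □

*Proof of Theorem 2(b).* We reduce from Subset Sum with positive items $a_1,\dots,a_r$ and target $T$. We first encode the instance in the quadratic form $Q_c$ of a base vector $c$. We then scale $c$ until this form governs the posterior.

*The tree.* A *wire* is a node with the two states on and off. Wires connect three-state nodes of two kinds.

- An *amplifier* has an input wire that is on exactly in state 1, and an output wire that is on exactly in states 1 and 2. It also has four two-state *test leaves*. Each is on in state 1, off in state 3, and unrestricted in state 2.
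- An *adder* has two input wires, on exactly in state 1 and in state 2 respectively. Its output wire is on exactly in states 1 and 2.

Cells that break these rules have potential zero. Each item gets a series of amplifiers. Adders combine the $r$ outputs, and the result feeds one last amplifier.

The base vector $c$ has total $(r+2)\Omega$, and the first wire of each series has on-count $\Omega$. An amplifier with parameters $(p,p')$ has count $p+p'$ in state 2, which every test leaf splits into $p$ on and $p'$ off. These choices determine $c$. If $\Omega\ge\sum(p+p')$, then $c_k\ge\Omega$ at every allowed coordinate that does not involve state 2 of an amplifier.

Let $\Lambda$ be the set of integer directions that are supported on allowed coordinates and vanish on the node tables of test leaves. An element $d\in\Lambda$ is specified by the changes in the on-counts of the wires. These are arbitrary, except that each adder's output is the sum of its inputs.

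Suppose an amplifier's input and output change by $x$ and $x'$. At each test leaf, the two cells of state 2 change by $-x$ and $x'$. The entry of state 2 has $w_k=-5$, and it changes by $x'-x$, as do its two cells toward the wires. Together these coordinates contribute to $Q_c(d)$ the amount
$$\frac{4x^2}{p}+\frac{4x'^2}{p'}-\frac{3(x'-x)^2}{p+p'}=\kappa x^2+\beta(x'+\gamma x)^2, \tag{4}$$
where
$$\kappa=\frac{4(p+p')}{p(4p+p')},\qquad \beta=\frac{4p+p'}{p'(p+p')},\qquad \gamma=\frac{3p'}{4p+p'}.$$
Let $Q^\circ(d)$ be the sum of (4) over all amplifiers.

*Encoding an item.* For an item $a$, take the least even $m\ge2$ with $2^m\ge a$. Put $t_j=(-1)^j\lceil a2^{j-m}\rceil$, so that $t_0=1$ and $t_m=a$. For $0\le j<m$, give amplifier $j$ the parameters
$$p_j=(3|t_j|-|t_{j+1}|)(40a^3)^j,\qquad p_j'=4|t_{j+1}|(40a^3)^j.$$
Then $\gamma_j=-t_{j+1}/t_j\in[1,2]$ and $p_j'/p_j\in[2,8]$. It follows that
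$$2/p_j\le\kappa_j\le3/p_j,\qquad \beta_j\ge1/(6p_j),\qquad p_{j+1}\ge20a^2p_j.$$
With $x_0,\dots,x_m$ the changes along the series, define
$$E_a=\sum_{j<m}\bigl[\kappa_jx_j(x_j-t_j)+\beta_j(x_{j+1}+\gamma_jx_j)^2\bigr].$$
This vanishes at $x=0$ and at $x=t$.

For any other integer $x$, let $j=0$ if $x_0\notin\{0,1\}$. Otherwise let $j$ be the first index with $x_{j+1}\ne x_0t_{j+1}$. The summands before $j$ vanish, and summand $j$ is at least $1/(6p_j)$. Each later summand $j'$ is at least $-3a^2/(4p_{j'})$, so the later summands total at least $-3/(76p_j)$. Hence $E_a\ge1/(12p_j)$.

*Encoding the target.* Give the last amplifier parameters $(1,2)$, and call its changes $x,x'$. Let $\ell(d)=\sum_k\ell_kd_k$ be $4Tx$ plus the sum over all items of $\sum_{j<m}\kappa_jt_jx_j$. Then
$$Q^\circ(d)-\ell(d)+2T^2=\sum_{\text{items}}E_a+2(x-T)^2+(x'+x)^2. \tag{5}$$
The zeros of (5) correspond to subsets with sum $T$. Elsewhere on $\Lambda$ it is at least $\delta=1/(12\max p)$.

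Below, $A$ denotes a quantity bounded by $2^{\mathrm{poly}}$ in the size of the Subset Sum instance. It may change between occurrences, and it depends only on parameters already fixed.

By (4), $Q^\circ(d)\ge\|d\|^2/A$ on $\Lambda$. Also $|Q_c(d)-Q^\circ(d)|\le A\|d\|^2/\Omega$. Put $J=Q_c-\ell+2T^2$. For large $\Omega$ we have $Q_c\ge Q^\circ/2$, so $J(d)\le1$ forces $\|d\|\le A$. We may therefore fix $\Omega=2^{\mathrm{poly}}$ so that $J$ is within $\delta/4$ of (5) at all such $d$ and at all zeros of (5). In a yes-instance, some $d^*$ with $\|d^*\|\le A$ then has $J(d^*)\le\delta/4$, and every $d$ with $J(d)\le\delta/2$ encodes a solution.

*Scaling.* For a large integer $C$, take $M=C(r+2)\Omega$ and observe the test leaves at their values in $Cc$. On allowed coordinates put
$$\theta_k=\Bigl(Cc_k+\frac12\Bigr)^{w_k}\Bigl(1+\frac{\ell_k}{2C}\Bigr).$$
Absorbing each node factor into an incident edge gives rational potentials with $W(n)=\prod_k\theta_k^{n_k}/(n_k!)^{w_k}$. The feasible vectors are the nonnegative $n=Cc+d$ with $d\in\Lambda$.

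Let $\Gamma(d)=\log W(Cc+d)-\log W(Cc)$. Stirling's formula gives
$$\Gamma(d)\le-\sum_kw_kD(n_k,Cc_k)+\sum_kd_k\log\frac{\theta_k}{(Cc_k)^{w_k}}+A\log C.$$
The middle sum is at most $A$, because $\|d\|\le M$. By (2), applied to a table containing the largest coordinate of $d$,
$$\Gamma(d)\le-\frac{\|d\|^2}{4M}+A\log C. \tag{6}$$
For integers $|e|\le v/2$,
$$\log\frac{(v+e)!}{v!}=e\log\Bigl(v+\frac12\Bigr)+\frac{e^2}{2v}+O\Bigl(\frac{|e|^3}{v^2}\Bigr).$$
Thus, for $\|d\|\le C/2$,
$$|2C\,\Gamma(d)-\ell(d)+Q_c(d)|\le A\|d\|^3/C. \tag{7}$$

Let $d$ maximize $\Gamma$ to within $C^{-2}$. Then $\Gamma(d)\ge-C^{-2}$, and (6) gives $\|d\|\le A\sqrt{C\log C}$. For a sufficiently large $C=2^{\mathrm{poly}}$, (7) applies and its right side is at most $Q_c(d)/2$. Hence $Q_c(d)/2\le\ell(d)+1$, which gives $\|d\|\le A$. Applying (7) to $d$ and $d^*$ now yields $J(d)\le J(d^*)+A/C\le\delta/2$. So $d$ encodes a solution. All numbers in the construction have polynomial length. □

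By Theorem 1, part (b) needs $M$ to be written in binary unless P=NP. We next bound the exponent of algorithms that are allowed time polynomial in $M$ itself.

**Theorem 3.** *Assume SETH, and fix $L\ge6$ and $\varepsilon>0$. Even when all input numbers have $O(\log(N+M))$ bits:*

*(a) MAP inference on chains cannot be solved in time $O((N+M)^{L-4-\varepsilon})$;*

*(b) neither MAP nor marginal inference on trees can be solved in time $M^{L-5-\varepsilon}N^{O(1)}$.*

*Assuming only ETH, MAP inference on chains has no $f(L)(N+M)^{o(L)}$ algorithm. Unconditionally, marginal inference on trees is NP-hard for $L=6$.*

*Proof.* Abboud et al. (2019) show that, under SETH, for every $\varepsilon>0$ there is $\delta>0$ such that Subset Sum with $r$ items and target $T$ has no $O(T^{1-\varepsilon}2^{\delta r})$ algorithm.

Assume the items lie in $[1,T]$. Fix $q$, put $R=\lfloor T^{1/q}\rfloor+1$, and write item $j$ as a vector $a_j$ of $q$ digits in base $R$. Enumerating the carries reduces the instance to at most $(r+1)^{q-1}$ questions of the following form: does some subset of the $a_j$ sum to a given $b\in\{0,\dots,rR\}^q$? It suffices to encode each question in a CGM of suitable size.

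*(a) Chains.* Also enumerate the size $m$ of the subset. Use $L=q+4$ states: a cargo store, a courier store, a hub, and bins $0,\dots,q$. Divide the interior nodes of the chain into $r$ consecutive runs. Run $j$ has $a_{j,x}$ nodes labeled $x$, for each $x\in[q]$.

Staying in a store or a bin has potential $1$. The only other allowed cells are the following four at the hub of each interior node.

- Cargo arrives from the cargo store and leaves for the bin given by the node's label. Both cells have potential $\sqrt{5/6}$. Call their counts $v$ and $v'$.
- Couriers arrive from the previous hub and leave for the next one, with potential $3/5$. At the start of a run they come instead from the courier store, and at its end they go to bin $0$, with potential $\sqrt{3/5}$. Call the counts $u$ and $u'$.

At the first node, observe $\sum_xb_x$ in the cargo store and $m$ in the courier store. At the last node, observe $b_x$ in bin $x$ and $m$ in bin $0$. All other counts at these two nodes are zero.

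In (1), the factorials of stores and bins cancel against those of their staying cells. Since $u+v=u'+v'$ at each hub,
$$W(n)\le\prod_{\text{hubs}}\sqrt{f(u,v)f(u',v')},\qquad f(u,v)=\frac{(u+v)!}{u!\,v!^2}\Bigl(\frac35\Bigr)^u\Bigl(\frac56\Bigr)^v,$$
with equality when all courier counts are at most $1$.

We claim that $f(0,0)=f(1,1)=1$ and that $f\le9/10$ elsewhere. For fixed $v$, the sequence $f(\cdot,v)$ is unimodal with a peak at $\lfloor3v/2\rfloor$. For $v=0$ it begins $1,3/5$. For $v=1$ it begins $5/6,1,9/10$. Its peaks for $v=2$ and $v=3$ are $3/4$ and $7/16$. For $v\ge4$, the bound $\binom{u+v}{v}(3/5)^u(2/5)^v\le1$ gives $f\le(25/12)^v/v!<0.8$.

So $W(n)=1$ if each run has $(u,v,u',v')$ identically $(0,0,0,0)$ or identically $(1,1,1,1)$, and $W(n)<0.95$ otherwise. Vectors of weight $1$ correspond to subsets of $m$ items with sum $b$. Rounding the potentials to relative precision $1/(1000NM)$ preserves a constant gap.

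Here $N+M=O(qrR)$. An $O((N+M)^{q-\varepsilon})$ algorithm, where we may assume $\varepsilon<1$, would solve Subset Sum in time $T^{1-\varepsilon/q}\,\mathrm{poly}(r,\log T)$.

For the ETH statement, sparsification (Impagliazzo et al., 2001) and the standard reduction from 3-SAT give Subset Sum instances with $r$ and $\log T$ linear in the number of variables. An exponent $o(L)$ would solve them in time $T^\eta\,\mathrm{poly}(r,\log T)$ for every $\eta>0$.

*(b) Trees.* Use a path with $L=q+5$ states: pool, bit, work, copy, slack, and bins $1,\dots,q$. Potentials are $0$ or $1$, and individuals keep their state unless a move is specified. We can fix the total count of any set of states at a path node by attaching an observed leaf that indicates the set.

To *choose a bit*, allow moves from pool to bit and to slack, and require bit + slack $=1$. Then return slack to the pool.

To *add $X$ to work*, where $X$ is bit or work, allow moves from pool to copy and to slack. Require both $X$ + slack $=R$ and copy + slack $=R$. Then move copy to work and slack to the pool.

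For each item $j$, choose a bit $\xi_j$. For each $x$, form $\xi_ja_{j,x}$ in work by $O(\log R)$ doublings and additions of the bit, and then move work to bin $x$. Finally return the bit to the pool.

Observe all $M=(qr+3)R$ individuals in the pool at the start. This is enough that the pool never runs out. At the end, observe $b$ in the bins and everyone else in the pool. Then $p(y)>0$ exactly when some subset sums to $b$, and any vector of positive weight exhibits such a subset.

Since $N=O(qr\log R)$, an $M^{q-\varepsilon}N^{O(1)}$ algorithm contradicts SETH. For $q=1$ this is a polynomial reduction with $L=6$. □

Encoding $2^k$ states by $k$ binary variables turns (b) into a statement about junction trees with cliques of size $2k$: for $k\ge3$, the exponent of $M$ is at least $2^k-5$. Under SETH, the doubly exponential dependence on clique-width in Theorem 2 of Sheldon et al. (2013) is therefore unavoidable.

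## 5. Exact MAP Inference

Throughout this section, **$G$ is a chain or $L=2$**. Define
$$F(z)=H(z)+\sum_kh_k(z_k),$$
and let $\mathcal P$ be the polytope of consistent vectors on which every $h_k$ is finite. Maximizing $F$ over $\mathcal P$ is the convex relaxation of Sheldon et al. (2013), with the log-likelihood interpolated between integers. If $\mathcal P$ is empty then $p(y)=0$, so assume it is not.

**Theorem 4.** *Let $z$ maximize $F$ over $\mathcal P$. Every MAP solution $n$ satisfies*
$$\|n-z\|=O\bigl(N^2L^2\log^2(NL)\bigr).$$
*The implied constant is absolute, and the bound holds for any independent log-concave noise on the entries.*

We first record two properties of $z$. Discard the coordinates that vanish throughout $\mathcal P$. Then $z_k>0$ for all remaining $k$. Otherwise, choose a table $\mathcal T\ni k$ and move toward a point $u\in\mathcal P$ with $u_k>0$. The derivative of $H_{\mathcal T}$ is $+\infty$, while that of the finite concave function $F-H_{\mathcal T}$ is bounded below. This contradicts optimality.

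Next, concavity of $F-H_{\mathcal T}$ and first-order optimality give
$$F(z)-F(u)\ge\sum_{k\in\mathcal T}D(u_k,z_k)\ge\sum_{k\in\mathcal T}(\sqrt{u_k}-\sqrt{z_k})^2 \tag{8}$$
for every $u\in\mathcal P$ and every table $\mathcal T$.

Let $\mathcal S$ be the space of directions on the remaining coordinates. The proof of Theorem 4 needs two lemmas.

**Lemma 2.** *Every $u\in\mathcal P$ is the mean of a random integer vector $m\in\mathcal P$ with $m_k\in\{\lfloor u_k\rfloor,\lceil u_k\rceil\}$.*

*Proof.* On a chain, $u$ is a flow of value $M$ in the layered network whose arcs are the coordinates. Flow polytopes with integer bounds are integral, which gives the claim.

If $L=2$, apply this to each edge separately. A rounded node table takes at most two values, so its law is determined by its mean. The laws on adjacent edges thus agree on their common node and can be glued along the tree.

In both cases $m\in\mathcal P$, because the domain of each $h_k$ has integer endpoints. □

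The second lemma bounds the linear response to a perturbation, uniformly in $z$ and in the curvature of the observations.

**Lemma 3.** *Let $\rho_k\ge0$ and $B(s,u)=\sum_k(w_k/z_k+\rho_k)s_ku_k$. For each coordinate $f$ there is a unique $s^f\in\mathcal S$ with $B(s^f,u)=u_f$ for all $u\in\mathcal S$. It satisfies*
$$(1/z_k+\rho_k)\,|s^f_k|\le2\quad\text{for all }k.$$

*Proof.* By (3), $B(u,u)\ge(1/z_k+\rho_k)u_k^2$ for every $k$. So $B$ is positive definite on $\mathcal S$, and $s^f$ exists and is unique. Since $s^f_f=B(s^f,s^f)$,
$$0\le(1/z_f+\rho_f)s_f^f\le1. \tag{9}$$

*Chains.* Write $s=s^f$ and $\theta_k=\mathbf 1\{k=f\}-\rho_ks_k$. Then
$$\sum_kw_ks_ku_k/z_k=\langle\theta,u\rangle\quad\text{for all }u\in\mathcal S. \tag{10}$$
Let $\mu_z$ be the Markov chain with marginals $z/M$. Its trajectory passes alternately through node entries and cells. Let $\mathbf 1_k$ indicate a visit to $k$, so that $\mu_z=\prod_k(z_k/M)^{w_k\mathbf 1_k}$, and put $Y=\sum_k\theta_k\mathbf 1_k$.

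We use the standard duality between entropy and covariance (Wainwright & Jordan, 2008). Differentiating $E_{\mu_{z+tu}}Y=\langle\theta,z+tu\rangle/M$ at $t=0$ shows that the direction $(M\,\mathrm{Cov}(\mathbf 1_k,Y))_k$ also solves (10). By (3) the solution is unique. Hence
$$s_k/z_k=E[Y\mid k]-EY,$$
where we condition on visiting $k$.

Let $Y_{<k}$ and $Y_{>k}$ be the parts of $Y$ collected strictly before and after $k$. Define
$$a_k=E[Y_{<k}\mid k],\qquad b_k=EY-E[Y_{>k}\mid k],$$
$$a_k^+=a_k+\theta_k,\qquad b_k^-=b_k-\theta_k.$$
Then $s_k/z_k=a_k+\theta_k-b_k$. For $k\ne f$ this gives
$$a_k-b_k=(1/z_k+\rho_k)s_k. \tag{11}$$
Each of these quantities, apart from $a_f^+$ and $b_f^-$, is an average of others:

- For $k\ne f$, put $\kappa_k=\rho_kz_k/(1+\rho_kz_k)\in[0,1)$. By (11), $a_k^+=(1-\kappa_k)a_k+\kappa_kb_k$ and $b_k^-=(1-\kappa_k)b_k+\kappa_ka_k$.
- If $k$ has predecessors, the Markov property makes $a_k$ an average, with positive weights, of $a_j^+$ over its immediate predecessors $j$. Likewise $b_k$ is an average of $b_j^-$ over its immediate successors, if any.
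- At the first node, $a_k=0=\sum_j(z_j/M)b_j^-$, summed over the entries of that node. At the last node, $b_k=EY=\sum_j(z_j/M)a_j^+$, summed over the entries of that node.

From every quantity, steps of positive weight lead to $a_f^+$ or $b_f^-$. Indeed, from $a_k$ we can follow predecessors to the first node, unless we meet $a_f^+$ on the way. We can then follow the $b$ variables along a trajectory to $f$. The case of $b_k$ is symmetric.

By the maximum principle, all the quantities lie between $a_f^+$ and $b_f^-$. Finally,
$$a_f^+-b_f^-=s_f/z_f+1-\rho_fs_f\in[0,2]$$
by (9). Together with (9) and (11), this proves the bound.

*Two states.* Symmetry of $B$ gives $s_k^f=s_f^k$. By (9), it is enough to show that $\|s^k\|\le s_k^k$. Note that $s=s^k$ minimizes $B(u,u)$ among all $u\in\mathcal S$ with $u_k=s_k$.

Root the tree at an edge that contains $k$, either as a cell or as an entry of an endpoint. Then $B(s,s)$ is the sum of the terms $\rho_ls_l^2$, the terms $s_l^2/z_l$ for the root cells, and one term
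$$\sum_{x,x'}\frac{s_{ij}(x,x')^2}{z_{ij}(x,x')}-\sum_x\frac{s_i(x)^2}{z_i(x)}\ge0$$
for each other edge, where $i$ is the parent.

Each node table of $s$ has the form $(t,-t)$. On any edge, $s$ therefore defines a circulation on the four endpoint states, with one arc for each cell and one arc for each node table. Mark the arc of $k$ on the root edge, and the arc of the parent table on every other edge.

Decompose the circulation into cycles that follow the signs of the flow, and suppose one cycle avoids the marked arc. Subtract it. Whenever this shrinks a node table, multiply everything beyond that node by the same factor. The result lies in $\mathcal S$ and has the same coordinate $k$. No term of $B$ increases, and one strictly decreases because the cycle contains a cell. This contradicts minimality.

So every cycle uses the marked arc, and that arc carries the largest absolute flow. Induction outward from the root gives $\|s\|\le s_k$. □

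*Proof of Theorem 4.* Let $K=2NL^2$. This bounds both the number of coordinates and $\sum_k|w_k|$.

*Step 1: the gap $\Delta=F(z)-F(n)$ is $O(K\log K)$.* Round $z$ by Lemma 2. Then $Eh_k(m_k)=h_k(z_k)$ and
$$0\le E[m_k\log m_k]-z_k\log z_k\le\mathrm{Var}(m_k)/z_k\le1.$$
So some outcome $m$ has $F(m)\ge F(z)-K$.

At integer vectors, $\log W(u)=F(u)-\sum_kw_k\omega(u_k)$, where $\omega(t)=\log t!-t\log t+t$. Stirling's bounds give $0\le\omega(t)-\frac12\log(t+1)\le1$. By (8), $|\sqrt{n_k}-\sqrt{m_k}|\le1+\sqrt\Delta$. Hence $|\omega(n_k)-\omega(m_k)|\le1+\log(2+\sqrt\Delta)$. Since $W(n)\ge W(m)$,
$$\Delta\le K\bigl(2+\log(2+\sqrt\Delta)\bigr),$$
which proves the claim.

*Step 2: optimality conditions.* Let $\psi$ be the linear interpolation of $\log t!$, extended by $0$ for $t<0$. Define
$$\Psi(u)=\sum_kh_k(u_k)-\sum_{\text{cells}}\psi(u_k)-\sum_{\text{entries}}w_k\bigl[\log n_k!+(u_k-n_k)\log(n_k+1)\bigr].$$
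This linearization of the node factorials is the one used by Akagi et al. (2021). Entries have $w_k\le0$, so $\Psi\le\log W$ at integer points, with equality at $n$. By Lemma 2, $n$ maximizes $\Psi$ over all of $\mathcal P$.

The function $\Psi$ is concave and polyhedral. Hence there are supergradients $\sigma_k$ of $h_k$ at $n_k$, and numbers $\lambda_k\in[\max(1,n_k),\,n_k+1]$, such that $(\sigma_k-w_k\log\lambda_k)_k\perp\mathcal S$. Since $H$ is differentiable at $z$, there are also supergradients $\tau_k$ of $h_k$ at $z_k$ with $(\tau_k-w_k\log z_k)_k\perp\mathcal S$.

Put $d=n-z$ and $g=\tau-\sigma$. Concavity gives $g_kd_k\ge0$, and subtraction gives
$$\bigl(g_k+w_k\log(\lambda_k/z_k)\bigr)_k\perp\mathcal S. \tag{12}$$

*Step 3: linear response.* Set
$$\eta_k=\operatorname{sign}g_k,\qquad\rho_k=\frac{|g_k|}{|d_k|+1},\qquad\epsilon_k=n_k-\lambda_k+D(z_k,\lambda_k).$$
Then $g_k=\rho_k(d_k+\eta_k)$ and $\log(\lambda_k/z_k)=(d_k-\epsilon_k)/z_k$. Taking the inner product of (12) with $s^f$ gives
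$$d_f=B(s^f,d)=\sum_k\Bigl(\frac{w_k\epsilon_k}{z_k}-\rho_k\eta_k\Bigr)s^f_k.$$
By Lemma 3,
$$\|d\|\le4K+2\sum_k|w_k|\,D(z_k,\lambda_k). \tag{13}$$

Let $\delta_k=|\sqrt{z_k}-\sqrt{\lambda_k}|$. By (8), $\delta_k\le1+\sqrt\Delta$, and $\sum_{k\in\mathcal T}\delta_k^2\le2\Delta+2L^2$ for each table. Uniformly for $t>0$,
$$2t^2\log t-t^2+1=O\bigl((t-1)^2\log(2+t)\bigr).$$
Take $t=\sqrt{z_k/\lambda_k}$, which is at most $1+\delta_k$ because $\lambda_k\ge1$. This gives $D(z_k,\lambda_k)=O(\delta_k^2\log(3+\Delta))$.

The weight $|w_k|$ is constant on each table, and these constants sum to $2N-3$. So (13) is
$$O\bigl(N(\Delta+L^2)\log(3+\Delta)\bigr)=O\bigl(N^2L^2\log^2(NL)\bigr).\qquad\square$$

**The Algorithm.** Theorem 4 confines every count to a short interval. Searching these intervals completes the proof of Theorem 2.

**Theorem 5.** *MAP inference on chains takes time $(NL)^{O(L)}\,\mathrm{poly}(I)$. On trees with $N=2$ or $L=2$ it takes time $\mathrm{poly}(I)$.*

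*Proof.* The function $F$ is concave, has magnitude $2^{\mathrm{poly}(I)}$ on the rational polytope $\mathcal P$, and can be evaluated efficiently to any precision. The ellipsoid method (Grötschel et al., 1988), run in the affine hull of $\mathcal P$, therefore finds $u\in\mathcal P$ with $F(u)\ge F(z)-1/(4M)$ in time $\mathrm{poly}(I)$.

By (8), $\|u-z\|\le1$. By Theorem 4, each coordinate of a MAP solution lies in a known interval of $R_0=O(N^2L^2\log^2(NL))$ integers. Each node thus has at most $R_0^{L-1}$ candidate tables.

Run the MAP algorithm of Theorem 1 on these candidates, with the cells also restricted to their intervals. This requires at most $NR_0^{2L-2}$ flow problems. After subtracting the lower bounds, each has polynomial size with capacities in unary. If $N=2$, all node entries have $w_k=0$, and a single convex-cost flow solves the whole problem.

Large factorials are never computed. Restrict each interval to the domain of $h_k$, and divide the corresponding factor of (1) by its value at the lower endpoint. With exact observations the quotients are rationals of polynomial length. Successive shortest paths and max-product can then be run exactly, by multiplying and comparing rationals. With Poisson observations it suffices to compute their logarithms to $b+\mathrm{poly}(I)$ bits. □

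Apart from the case $N=2$, this algorithm uses the structure of the model only through Theorem 4. By Theorem 2(b), no proximity bound polynomial in $N$ holds for all three-state trees unless P=NP.

## 6. Conclusion

MAP inference in tree-structured CGMs becomes NP-hard at exactly three nodes and at exactly three states. Chains with a fixed number of states can be solved in time polynomial in the input size, and under ETH the degree of that polynomial must grow linearly with $L$. Under SETH, the exponent of $M$ for marginal inference on trees is determined up to an additive constant. For MAP inference it is determined only up to a factor of about two, and closing that gap remains open.
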